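\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On Lines of Exponential Queues and an Exact Form of BRAVO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the output of single-server queues in series with unlimited buffers. The BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs) is known for one queue as a dip in a variance formula. We show that for exponential servers it is an exact comparison principle, valid for any number of stations. Call one line more balanced than another if the ratios of its consecutive ordered service rates are no larger. For open lines that start empty, compared at equal expected output, the more balanced line has the smaller output in convex order, over every finite horizon. For closed lines with any number of customers, we compute the long-run variance-to-mean ratio of the output and prove that it is monotone in the same ordering of the rates. In both cases only equal rates give the minimum.

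For open lines whose general service times share a finite, positive coefficient of variation, the variance comparison holds in the heavy-traffic limit. Without a common coefficient, exact balance need not be optimal.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the output of a line of queues. The way in which the mean output depends on the service rates is a classical topic. Much less is known about its fluctuations, and we ask which allocation of rates makes the output most regular.

A \emph{line} consists of $d\ge2$ first-come first-served single-server stations in series, with unlimited waiting room. All service times are independent. Those at station $i$ are identically distributed, with mean $1/\mu_i$ and squared coefficient of variation $c_i^2$. We write $\mu=(\mu_1,\ldots,\mu_d)$ and let $D_\mu(t)$ be the number of service completions at station $d$ during $[0,t]$. In an \emph{open} line, station $1$ has an infinite supply of customers and the other stations start empty. Station $1$ then acts as a renewal source, so that $d=2$ is the GI/G/1 queue. In a \emph{closed} line, $N\ge1$ customers circulate, returning from station $d$ to station $1$. With $d=2$ and exponential servers this is the M/M/1/$N$ queue.

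Nazarathy and Weiss \cite{NW} discovered that equal rates play a special role for the ratio
\begin{equation}\label{index}
\lim_{t\to\infty}\frac{\Var D_\mu(t)}{\E D_\mu(t)}.
\end{equation}
For M/M/1/$N$ with $N\to\infty$, it tends to $1$ when $\mu_1\ne\mu_2$ and to $2/3$ when $\mu_1=\mu_2$. They named this BRAVO (Balancing Reduces Asymptotic Variance of Outputs). For the balanced GI/G/1 queue the ratio is $(c_1^2+c_2^2)(1-2/\pi)$. This was shown in \cite{AMNW} under additional assumptions, and by Nazarathy and Palmowski \cite{NP}, our starting point, under $2+\epsilon$ moments. Many-server and diffusion versions appear in \cite{DLN} and \cite{GW}, and open problems are collected in \cite{Naz}.

These results concern a single queue, and the dip is read from an evaluation of the variance. The name of the effect suggests something more general, namely an inequality. Does every step towards balance reduce the variability of the output? Is this so for any number of stations? Is the effect only asymptotic?

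To make these questions precise, let $\mu_{(1)}\le\cdots\le\mu_{(d)}$ be the ordered rates. We say that $\mu$ is \emph{more balanced} than $\mu'$, and write $\mu\preceq\mu'$, if
\begin{equation}\label{order}
\frac{\mu_{(k+1)}}{\mu_{(k)}}\le\frac{\mu'_{(k+1)}}{\mu'_{(k)}},\qquad k=1,\ldots,d-1.
\end{equation}
This is the star order \cite{SS} between the empirical distributions of the rates. It ignores the unit of time, and a constant vector is more balanced than any other.

For open exponential lines we prove that if $\mu\preceq\mu'$ and $\E D_\mu(t)=\E D_{\mu'}(t')$, then
\[
\E\,\varphi\big(D_\mu(t)\big)\le\E\,\varphi\big(D_{\mu'}(t')\big)\qquad\text{for convex }\varphi .
\]
No limit is taken here. For closed exponential lines we prove that \eqref{index} is strictly increasing with respect to \eqref{order}, for every $d$ and $N$. For open lines with general service times and $0<c_1=\cdots=c_d<\infty$, we deduce the corresponding strict inequality in heavy traffic. The constants $2/3$ and $2(1-2/\pi)$ thus turn out to be the two-station cases of global minima. Lines with blocking, and closed lines with general service times, are not treated.

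The proof for open lines also gives a reason for the effect. The chance of meeting a low production target is mainly sensitive to the slow stations, and as the target rises the sensitivity moves monotonically towards the fast ones (Lemma~\ref{lem:mono}). Moving capacity from slow to fast stations, with the mean output held fixed, therefore makes both poor and excellent outputs more likely.

Several exact descriptions of lines are available, and we build on them. Open exponential lines are related to random partitions and Wishart matrices \cite{Joh,OC,BBP}, and their heavy-traffic limits \cite{GWh} to the Gaussian unitary ensemble \cite{Bar,GTW}. For closed exponential lines, Duenyas and Hopp \cite{DH} gave an approximation of the output variance. With equal rates, Derrida, Evans and Mukamel \cite{DEM} found it exactly, in the language of the exclusion process. Our formula for unequal rates comes from combining the Bethe ansatz calculation of \cite{DL} with determinants of the kind used in \cite{RS}. The main contribution of this paper is the inequalities. The closest comparison results we know are the crossing theorems for weighted sums of gamma variables in \cite{DP,Yu}, which in our setting concern the passage time of a single customer. The use of the FKG inequality for eigenvalue distributions goes back at least to \cite{PO}.

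Section~\ref{sec:open} treats open exponential lines and Section~\ref{sec:closed} treats closed ones. The two are independent. In Section~\ref{sec:general} we turn to general service times.

\section{Open Lines}\label{sec:open}

In this section the line is open and service times are exponential. For $u\in(0,\infty)^d$ and $n\ge1$ put
\[
|u|:=u_1+\cdots+u_d,\qquad F_n(u):=\Prob\big(D_u(1)\ge n\big),\qquad S_{n,i}(u):=u_i\frac{\partial F_n}{\partial u_i}(u).
\]
A change of time scale gives $\Prob(D_\mu(t)\ge n)=F_n(t\mu)$.

\begin{theorem}\label{thm:open}
Consider two open lines of $d$ exponential stations with $\mu\preceq\mu'$, and let $t,t'>0$.
\begin{itemize}
\item[(i)] If $\Prob(D_{\mu'}(t')\ge n)\ge\Prob(D_\mu(t)\ge n)$ for some $n\ge1$, then the same holds for all larger $n$.
\item[(ii)] If $\E D_\mu(t)=\E D_{\mu'}(t')$, then $\E\varphi(D_\mu(t))\le\E\varphi(D_{\mu'}(t'))$ for every convex $\varphi$ for which the expectations are finite. Moreover,
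\[
\Var D_\mu(t)<\Var D_{\mu'}(t')
\]
unless $t'\mu'$ is a permutation of $t\mu$.
\end{itemize}
\end{theorem}

The mean output increases continuously from $0$ to $\infty$, so for each $t$ exactly one $t'$ satisfies the hypothesis of (ii). Equivalently, one can keep $t'=t$ and adjust the overall speed of the second line.

We first fix notation. Let $\Delta(y)=\prod_{i<j}(y_j-y_i)$. A partition $\nu_1\ge\cdots\ge\nu_p\ge0$ is encoded by the integers $\ell_j=\nu_{p+1-j}+j-1$, which satisfy $0\le\ell_1<\cdots<\ell_p$. For $y\in\mathbb{R}^p$ and integers $a\ge p$ set
\[
s_\nu(y)=\frac{\det[y_i^{\ell_j}]}{\Delta(y)},\qquad
\omega_\nu=\frac{\Delta(\ell)}{\prod_j\ell_j!},\qquad
(a)_\nu=\prod_{j=1}^p\frac{(\ell_j+a-p)!}{(j-1+a-p)!}.
\]
Here $s_\nu$ is the Schur polynomial, $|\nu|!\,\omega_\nu$ is the number of standard tableaux of shape $\nu$, and $(a)_\nu$ is a polynomial in $a$. For integers $b\ge a\ge p$, the confluent hypergeometric function of a Hermitian matrix with eigenvalues $y$ is
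\[
\Phi_p(a,b;y)=\sum_\nu\frac{(a)_\nu}{(b)_\nu}\,\omega_\nu s_\nu(y).
\]
The series converges everywhere, since $\sum_\nu\omega_\nu s_\nu(y)=e^{y_1+\cdots+y_p}$. We use four known facts.

\begin{itemize}
\item[(A)] $D_u(1)$ is distributed as the part $\nu_d$ of a random partition with at most $d$ parts and probabilities $e^{-|u|}\omega_\nu s_\nu(u)$ \cite[Thm.~3.1 and Sects.~6--7]{OC}.

\item[(B)] If $a\ge p$, $b-a\ge p$ and $Y$ is Hermitian with eigenvalues $y$, then up to a factor not depending on $Y$, $\Phi_p(a,b;y)$ equals
\[
\int_{0<X<I}e^{\tr YX}(\det X)^{a-p}\det(I-X)^{b-a-p}\,dX,
\]
an integral over $p\times p$ Hermitian matrices \cite[Ch.~XV]{FK}.

\item[(C)] Let $U=\diag(u)$ and let $v$ be uniform on the unit sphere of $\mathbb{C}^d$. Let $\alpha_1\le\cdots\le\alpha_{d-1}$ be the eigenvalues of the compression $U_v$ of $U$ to $v^\perp$. If $u_1<\cdots<u_d$, then $\alpha$ has density proportional to $\Delta(\alpha)$ on the box $\prod_k(u_k,u_{k+1})$ \cite[Sect.~4]{Bar}.

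\item[(D)] A function $\rho\ge0$ on a product of subsets of $\mathbb{R}$ is MTP$_2$ if $\rho(x\vee y)\rho(x\wedge y)\ge\rho(x)\rho(y)$. This property is preserved by products, by pointwise limits and by integrating out variables. Under an MTP$_2$ density with respect to a product measure, two bounded coordinatewise nonincreasing functions have nonnegative covariance (the FKG inequality). See \cite{KR}.
\end{itemize}

Adding $n$ to every part of $\nu$ replaces $\ell_j$ by $\ell_j+n$. Hence (A) gives
\begin{equation}\label{Fn}
F_n(u)=C_n\,(u_1\cdots u_d)^n e^{-|u|}\,\Phi_d(d,n+d;u),\qquad C_n=\prod_{j=1}^d\frac{(j-1)!}{(n+j-1)!}.
\end{equation}
In particular $F_n$ is smooth and symmetric. Our first lemma expresses its derivatives as averages of positive quantities.

\begin{lemma}\label{lem:sens}
With $v$ and $\alpha$ as in \emph{(C)}, for all $n\ge1$ and $u\in(0,\infty)^d$,
\begin{equation}\label{sens}
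S_{n,i}(u)=nd\,C_n\,(u_1\cdots u_d)^ne^{-|u|}\;\E\big[|v_i|^2\,\Phi_{d-1}(d+1,n+d;\alpha)\big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $n\ge d$, and let $C$ denote positive constants depending only on $n$ and $d$. Let $W$ be a $d\times d$ complex Wishart matrix, with density $C(\det W)^{n-d}e^{-\tr W}$ on $W>0$. Then $Y=U^{-1/2}WU^{-1/2}$ has density
\[
C(\det U)^n(\det Y)^{n-d}e^{-\tr UY}.
\]
Let $\tau$ be the largest eigenvalue of $Y$, which is a.s.\ simple, and let $w$ be a corresponding unit eigenvector. Substituting $Y=I-X$ and using (B) and \eqref{Fn}, we get $\Prob(\tau\le1)=CF_n(u)$. Letting all $u_i\to\infty$ shows that this constant is $1$. Thus
\begin{equation}\label{wishart}
F_n(su)=\Prob(\tau\le s)=\Prob(W\le sU),\qquad s>0,
\end{equation}
which is the known identity of \cite{Joh,BBP}.

Since $\tau=\max_{y\neq0}y^*Wy/y^*Uy$, the variable $\log\tau$ is $1$-Lipschitz in $\log u_i$. First-order perturbation of a simple eigenvalue gives $u_i\partial_i\log\tau=-|w_i|^2$. Take $\varphi$ continuous with compact support in $(0,\infty)$ and apply $u_i\partial_i$ to the identity
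\[
\int_0^\infty\varphi(s)F_n(su)\frac{ds}{s}=\E\int_\tau^\infty\varphi(s)\frac{ds}{s}.
\]
By dominated convergence,
\begin{equation}\label{test}
\int_0^\infty\varphi(s)S_{n,i}(su)\frac{ds}{s}=\E\big[\varphi(\tau)|w_i|^2\big].
\end{equation}

Write the restriction of $Y$ to $w^\perp$ as $\tau(I-X)$, where $0<X<I$ on $w^\perp$. By Weyl's integration formula, $dY=C\tau^{d^2-1}(\det X)^2\,d\tau\,dw\,dX$, with $dw$ uniform. Also $\tr UY=\tau|u|-\tau\tr U_wX$. So the right side of \eqref{test} equals
\[
C\int_0^\infty\varphi(s)\det(sU)^ne^{-s|u|}\,
\E\Big[|v_i|^2\!\int_{0<X<I}\!e^{s\tr U_vX}(\det X)^2\det(I-X)^{n-d}dX\Big]\frac{ds}{s}.
\]
By (B), the inner integral is $C\,\Phi_{d-1}(d+1,n+d;s\alpha)$. As $\varphi$ is arbitrary and both integrands are continuous in $s$, \eqref{sens} holds up to a constant. In view of \eqref{Fn}, this says that
\begin{equation}\label{series}
(n-u_i+u_i\partial_i)\,\Phi_d(d,n+d;u)=C\,\E\big[|v_i|^2\Phi_{d-1}(d+1,n+d;\alpha)\big].
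\end{equation}
Letting $u\to0$ gives $C=nd$.

Finally, replace $u$ by $su$ in \eqref{series}, with $C=nd$, and expand in powers of $s$. On each side, each coefficient involves finitely many partitions and is a rational function of $n$ with no pole at a positive integer. The coefficients agree for all integers $n\ge d$, and therefore for all $n\ge1$.
\end{proof}

The next lemma is a standard consequence of the Karlin--McGregor formula. We include a proof because we need the property jointly in both sets of variables.

\begin{lemma}\label{lem:det}
Let $\mathcal{C}=\{x\in\mathbb{R}^p:x_1<\cdots<x_p\}$. The function $\det[e^{x_iy_j}]\mathbf{1}_{\mathcal C}(x)\mathbf{1}_{\mathcal C}(y)$ is \emph{MTP}$_2$ on $\mathbb{R}^{2p}$.
\end{lemma}

\begin{proof}
Let $q_s$ be the Brownian transition density. For $M=2^m$, $z^0=x$ and $z^M=y$, set
\[
K_m(x,y)=\int\prod_{k=0}^M\mathbf{1}_{\mathcal C}(z^k)\prod_{k=1}^M\prod_{i=1}^pq_{1/M}(z_i^{k-1},z_i^k)\;dz^1\cdots dz^{M-1}.
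\]
The set $\mathcal C$ is closed under $\vee$ and $\wedge$, and $q_s$ is MTP$_2$. So $K_m$ is MTP$_2$ by (D). For $x,y\in\mathcal C$, it equals $\prod_iq_1(x_i,y_i)$ times the probability that independent Brownian bridges from $x_i$ to $y_i$ are ordered at all times $k/M$. Bridges that meet a.s.\ cross, so this probability decreases to the probability that no two of them meet. By \cite{KM}, $K_m(x,y)\to\det[q_1(x_i,y_j)]$. Multiplying by $\prod_i\sqrt{2\pi}\,e^{(x_i^2+y_i^2)/2}$ gives the claim.
\end{proof}

By Lemma~\ref{lem:sens}, each $S_{n,i}$ is positive. We regard $S_{n,i}/\sum_kS_{n,k}$ as the share of station $i$ in the sensitivity of the event that the target $n$ is met.

\begin{lemma}\label{lem:mono}
If $u_1\le\cdots\le u_d$ and $g_1\le\cdots\le g_d$, then
\[
\bar g_n(u):=\frac{\sum_ig_iS_{n,i}(u)}{\sum_iS_{n,i}(u)}
\]
is nondecreasing in $n\ge1$.
\end{lemma}

\begin{proof}
By continuity we may assume that $u_1<\cdots<u_d$. Cramer's rule gives
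\[
\sum_i\frac{|v_i|^2}{z-u_i}=v^*(z-U)^{-1}v=\frac{\prod_k(z-\alpha_k)}{\prod_k(z-u_k)}.
\]
Taking residues,
\[
|v_i|^2=\pi_i(\alpha):=\frac{\prod_k(u_i-\alpha_k)}{\prod_{k\ne i}(u_i-u_k)}.
\]
On the box in (C), the $\pi_i$ are positive and sum to one. Let $f=\sum_ig_i\pi_i$. Since $\sum_i\partial\pi_i/\partial\alpha_k=0$,
\[
\frac{\partial f}{\partial\alpha_k}=\sum_i(g_i-g_k)\frac{\pi_i(\alpha)}{\alpha_k-u_i}\le0.
\]
Indeed, $\alpha_k-u_i$ is positive for $i\le k$ and negative for $i>k$, so every term is nonpositive.

Now insert the series for $\Phi_{d-1}$ in \eqref{sens} and use (C). We obtain $\bar g_n(u)=\E_nf(\alpha)$, where under $\E_n$ the pair $(\ell,\alpha)$ has density proportional to
\[
\rho_n(\ell,\alpha)=\det[\alpha_i^{\ell_j}]\,\prod_{i<j}(\ell_j-\ell_i)^+\prod_{j=1}^{d-1}\frac{(\ell_j+1)(\ell_j+2)}{(\ell_j+n+1)!}
\]
on $\{0,1,\ldots\}^{d-1}\times\prod_k(u_k,u_{k+1})$. The determinant, restricted to increasing $\ell$, is MTP$_2$ by Lemma~\ref{lem:det} with $x_i=\log\alpha_i$. Each factor $(\ell_j-\ell_i)^+$ is MTP$_2$, being a log-concave function of a difference. The other factors depend on one variable each. So $\rho_n$ is MTP$_2$.

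We have $\rho_{n+1}=r\rho_n$ with $r=\prod_j(\ell_j+n+2)^{-1}$. Both $f$ and $r$ are bounded and nonincreasing, so the FKG inequality gives
\[
\bar g_{n+1}(u)=\frac{\E_n[fr]}{\E_nr}\ge\E_nf=\bar g_n(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $u$ and $u'$ be the increasing rearrangements of $t\mu$ and $t'\mu'$. By \eqref{order}, $g_i=\log(u_i'/u_i)$ is nondecreasing in $i$.

(i) Along every ray from the origin, $F_n$ increases from $0$ to $1$ with positive derivative. By the implicit function theorem there is a unique smooth function $b$ on $[0,1]$ such that
\[
u_i(s):=u_ie^{sg_i-b(s)}\quad\text{satisfies}\quad F_n(u(s))=F_n(u).
\]
We have $b(0)=0$, and the hypothesis $F_n(u')\ge F_n(u)$ gives $b(1)\ge0$. Differentiating the constraint yields $b'(s)=\bar g_n(u(s))$. The coordinates of $u(s)$ remain ordered, so for $m\ge n$, Lemma~\ref{lem:mono} gives
\[
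\frac{d}{ds}F_m(u(s))=\big(\bar g_m(u(s))-\bar g_n(u(s))\big)\sum_iS_{m,i}(u(s))\ge0.
\]
Hence $F_m(u)\le F_m(e^{-b(1)}u')\le F_m(u')$.

(ii) We apply the usual cut criterion. Put $\delta_n=F_n(u')-F_n(u)$. Equality of the means says that $\sum_{n\ge1}\delta_n=0$. By (i), there is an $n_0\geq 1$ such that $\delta_n<0$ for $n<n_0$ and $\delta_n\ge0$ for $n\ge n_0$. With $\varphi_n=\varphi(n)-\varphi(n-1)$,
\[
\E\varphi(D_{\mu'}(t'))-\E\varphi(D_\mu(t))=\sum_{n\ge1}(\varphi_n-\varphi_{n_0})\delta_n\ge0.
\]
If equality holds for $\varphi(x)=x^2$, then $\delta_n=0$ for $n\ne n_0$, and hence for all $n$. By dominated convergence, $\Phi_d(d,n+d;\cdot)\to1$ as $n\to\infty$. So \eqref{Fn} forces $\prod_iu_i=\prod_iu_i'$ and $|u|=|u'|$. Thus $\sum_ig_i=0$ and
\[
0=\sum_iu_i(e^{g_i}-1)\ge\sum_iu_ig_i\ge0,
\]
the last step being Chebyshev's sum inequality. The first inequality is strict unless $g=0$. Therefore $u=u'$.
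\end{proof}

It follows that among all open exponential lines with $d$ stations and a prescribed value of $\E D_\mu(t)$, the balanced one is the unique minimiser of $\Var D_\mu(t)$. It also minimises the expected shortfall $\E(m-D_\mu(t))^+$ for every quota $m$.

When $d=2$, any two rate vectors are comparable. So for the M/M/1 queue started empty, with prescribed mean output, the variance of the output is a strictly increasing function of $|\log(\mu_1/\mu_2)|$ over every horizon. The jump from $1$ to $2(1-2/\pi)$ found in \cite{AMNW} is the long-run form of this dip.

\section{Closed Lines}\label{sec:closed}

We now consider a closed line of $d\ge2$ exponential stations, with $N\ge1$ customers in an arbitrary initial configuration. Write $x_i=1/\mu_i$ and define $h_n=h_n(x)$ and $H_n=H_n(x)$ by
\[
h(z):=\prod_{i=1}^d\frac1{1-x_iz}=\sum_nh_nz^n,\qquad h(z)^2=\sum_nH_nz^n,
\]
with $h_n=H_n=0$ for $n<0$. The $h_n$ are the normalising constants of the product-form distribution. The $H_n$ are those of the line in which every station appears twice.

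\begin{theorem}\label{thm:closed}
For a closed exponential line,
\begin{equation}\label{J}
\mathcal{D}_N(\mu):=\lim_{t\to\infty}\frac{\Var D_\mu(t)}{\E D_\mu(t)}=\frac{H_{2N}}{h_N^2}-\frac{H_{2N-1}}{h_Nh_{N-1}}.
\end{equation}
If $\mu\preceq\mu'$, then $\mathcal D_N(\mu)\le\mathcal D_N(\mu')$, with equality only if $\mu'$ is a multiple of a permutation of $\mu$. In particular,
\begin{equation}\label{min}
\mathcal D_N(\mu)\ge\frac1{2d-1}\binom{2N+2d-2}{2N}\binom{N+d-1}{N}^{-2},
\end{equation}
with equality if and only if all rates are equal.
\end{theorem}

\begin{proof}
\emph{Step 1: the formula.} This step follows the method of \cite{DL,RS}. Take the generator of the queue-length vector $Q$, and multiply the off-diagonal entries that correspond to completions at station $d$ by $e^\gamma$. Call the result $L_\gamma$, and let $\Lambda(\gamma)$ be its Perron eigenvalue. Then $\E e^{\gamma D_\mu(t)}=(e^{tL_\gamma}\mathbf 1)(Q(0))$. The chain is finite and irreducible, so $\Lambda$ extends analytically and $\log\E e^{\gamma D_\mu(t)}=t\Lambda(\gamma)+O(1)$, uniformly in a complex neighbourhood of $0$. Hence $\mathcal D_N(\mu)=\Lambda''(0)/\Lambda'(0)$. This is continuous in $\mu$, so in proving \eqref{J} we may assume that the rates are distinct.

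Encode $(Q,D_\mu)$ by $y\in\mathbb{Z}^d$, where $y_d=D_\mu$, $y_0:=y_d+N$ and $Q_i=y_{i-1}-y_i$. Then $y$ jumps to $y+e_i$ at rate $\mu_i$ whenever $y_i<y_{i-1}$. Let $R(z)=z^N/h(z)$. For small real $\beta$, let $z_j$ be the root of $R(z)=\beta$ near $\mu_j$, which is real, and set
\[
\psi(y)=\det\Big[(x_iz_j)^{y_i}\prod_{k>i}(1-x_kz_j)\Big]_{i,j=1}^d .
\]
The difference $\psi(y+e_i)-\psi(y)$ is the same determinant with the $j$th entry of row $i$ multiplied by $-(1-x_iz_j)$. If $i\ge2$ and $y_i=y_{i-1}$, the new row is a multiple of row $i-1$. If $i=1$ and $y_1=y_d+N$, it is a multiple of row $d$, because $R(z_j)=\beta$ for all $j$. So forbidden jumps contribute nothing, and the generator applied to $\psi$ is
\[
\sum_i\mu_i\big(\psi(y+e_i)-\psi(y)\big)=\sum_j(z_j-\mu_j)\,\psi(y),
\]
as one sees term by term in the expansion of the determinant.

Put $\gamma=\sum_j\log(x_jz_j)$. Adding $1$ to every $y_i$ multiplies $\psi$ by $e^\gamma$. So $e^{-\gamma y_d}\psi(y)$ depends only on $Q$, and it is an eigenvector of $L_\gamma$. At $\beta=0$ the matrix is triangular and $\psi$ is a nonzero constant. For small $\beta$ the eigenvector therefore has a constant sign, and
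\[
\Lambda(\gamma)=\sum_j(z_j-\mu_j).
\]
For $\varphi(z)=z$ or $\log z$, integration over small circles around the $\mu_j$ gives
\[
\sum_j\big(\varphi(z_j)-\varphi(\mu_j)\big)=-\frac1{2\pi\mathrm{i}}\oint\varphi'(z)\log\Big(1-\frac\beta{R(z)}\Big)dz
=-\sum_{k\ge1}\frac{\beta^k}k\operatorname*{Res}_{z=0}\frac{\varphi'(z)}{R(z)^k}.
\]
The last step uses that the rational function $\varphi'/R^k$ has poles only at $0$ and the $\mu_j$, and no residue at infinity. Consequently
\[
\Lambda=-h_{N-1}\beta-\tfrac12H_{2N-1}\beta^2+O(\beta^3),\qquad
\gamma=-h_N\beta-\tfrac12H_{2N}\beta^2+O(\beta^3).
\]
Thus $\Lambda'(0)=h_{N-1}/h_N$ and $h_N^2\Lambda''(0)=\Lambda'(0)H_{2N}-H_{2N-1}$, which proves \eqref{J}.

\smallskip
\emph{Step 2: the gradient.} Let $J(x)$ be the right side of \eqref{J}, for arbitrary $x\in(0,\infty)^d$. It is symmetric and homogeneous of degree zero. The set
\[
\mathcal S=\{x\in(0,\infty)^d:h_N=h_{N-1}\}
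\]
meets every ray exactly once. It is connected, being the image of $(0,\infty)^d$ under $x\mapsto xh_{N-1}/h_N$. By the Jacobi--Trudi identity, $h_k^2-h_{k-1}h_{k+1}$ is the Schur polynomial of shape $(k,k)$, which is positive for $k\ge1$ and $d\ge2$. So $h_k/h_{k-1}$ is strictly decreasing, and on $\mathcal S$,
\begin{equation}\label{mode}
h_k>h_{k-1}\quad(0\le k<N),\qquad h_k<h_{k-1}\quad(k>N).
\end{equation}

The generating functions give $x_i\partial_ih_n=\sum_{r\ge1}x_i^rh_{n-r}$ and $x_i\partial_iH_n=2\sum_{r\ge1}x_i^rH_{n-r}$. Hence, at a point of $\mathcal S$,
\begin{equation}\label{grad}
h_N^2\,x_i\partial_iJ=\phi(x_i),\qquad\phi(\xi):=\sum_{r=1}^{2N}\kappa_r\xi^r,\qquad\sum_i\phi(x_i)=0,
\end{equation}
where the last identity is Euler's relation and, for all integers $r\le2N$,
\[
\kappa_r:=2H_{2N-r}-2H_{2N-1-r}-\frac{2H_{2N}-H_{2N-1}}{h_N}\,h_{N-r}+\frac{H_{2N-1}}{h_N}\,h_{N-1-r}.
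\]
Note that $\kappa_{2N}=2$ and $\kappa_0=0$, while
\[
\kappa_1=3H_{2N-1}-2H_{2N-2}-2H_{2N}+H_{2N-1}h_{N-2}/h_N.
\]
We also have $\sum_i\partial_ih_n=(n+d-1)h_{n-1}$ and $\sum_i\partial_iH_n=(n+2d-1)H_{n-1}$. On $\mathcal S$ these give
\begin{align}
h_N^2\sum_i\partial_iJ
&=(2N+2d-1)H_{2N-1}-2(N+d-1)(H_{2N}+H_{2N-2})\notag\\
&\qquad+H_{2N-1}\big(N+d-1+(N+d-2)h_{N-2}/h_N\big)\notag\\
&=(N+d-1)\kappa_1+H_{2N-1}(1-h_{N-2}/h_N)\;>\;(N+d-1)\kappa_1,\label{shift}
\end{align}
where the inequality follows from \eqref{mode}.

\smallskip
\emph{Step 3: counting signs.} We claim that at a point of $\mathcal S$ where $\kappa_1\le0$, there is a $\xi_0>0$ such that
\begin{equation}\label{sign}
\phi<0\ \text{ on }(0,\xi_0),\qquad\phi>0\ \text{ on }(\xi_0,\infty).
\end{equation}

Say that a power series $\sum_{k\ge0}b_kz^k$ \emph{oscillates} if there are $k_1<\cdots<k_5$ with $b_{k_1},b_{k_3},b_{k_5}\ge0$ and $b_{k_2},b_{k_4}\le0$. If a series does not oscillate, then neither does its product with $1/(1-x_iz)$. This is the variation-diminishing property \cite{Kar}, and the proof is short. The coefficients of the product have the signs of the partial sums $\sum_{j\le k}b_jx_i^{-j}$. If these alternate weakly at $k_1,\ldots,k_5$, so do the sums over the blocks $[0,k_1],(k_1,k_2],\ldots,(k_4,k_5]$. Each block then contains a term with the required weak sign.

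By the definition of $\kappa_r$,
\[
\sum_{k\ge0}\kappa_{2N-k}z^k=h(z)\Big[2(1-z)h(z)-\frac{2H_{2N}-H_{2N-1}}{h_N}z^N+\frac{H_{2N-1}}{h_N}z^{N+1}\Big].
\]
By \eqref{mode}, the coefficients of the bracket are positive for $k<N$ and negative for $k>N+1$. An oscillation would need $k_2\ge N$ and $k_5\le N+1$, which is impossible. So the left side does not oscillate either.

Suppose now that $\kappa_1\le0$. There are no $1<r<r'<2N$ with $\kappa_r>0>\kappa_{r'}$, because $\kappa_{2N},\kappa_{r'},\kappa_r,\kappa_1,\kappa_0$ would then be an oscillation. Let $r_0$ be the first positive index with $\kappa_{r_0}>0$. Then $\kappa_r\le0$ for $1\le r<r_0$, and $\kappa_r\ge0$ for $r\ge r_0$. Therefore $\xi^{1/2-r_0}\phi(\xi)$ is strictly increasing on $(0,\infty)$. It has a zero because $\sum_i\phi(x_i)=0$. This proves \eqref{sign}.

\smallskip
\emph{Step 4: $\kappa_1<0$ on all of $\mathcal S$.} If $\kappa_1=0$ at some point, then \eqref{grad} and \eqref{sign} give
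\[
h_N^2\sum_i\partial_iJ=\sum_i\phi(x_i)\Big(\frac1{x_i}-\frac1{\xi_0}\Big)\le0,
\]
contradicting \eqref{shift}. At the point of $\mathcal S$ with equal coordinates, symmetry and Euler's relation show that all $\partial_iJ$ vanish, so \eqref{shift} gives $\kappa_1<0$ there. Since $\mathcal S$ is connected, $\kappa_1<0$ everywhere on it. Thus \eqref{sign} always holds.

\smallskip
\emph{Step 5: the comparison.} Let $x_1\ge\cdots\ge x_d$, not all equal. We claim that
\begin{equation}\label{partial}
\sum_{i\le k}x_i\partial_iJ(x)>0,\qquad k=1,\ldots,d-1.
\end{equation}
By homogeneity we may take $x\in\mathcal S$. Then \eqref{grad} and \eqref{sign} imply that $x_1>\xi_0>x_d$. If $x_k\ge\xi_0$, then $\sum_{i\le k}\phi(x_i)\ge\phi(x_1)>0$. Otherwise $\sum_{i\le k}\phi(x_i)=-\sum_{i>k}\phi(x_i)>0$. This proves \eqref{partial}.

Finally, let $\mu\preceq\mu'$ be arranged increasingly. Put $g_i=\log(\mu_i'/\mu_i)$, which is nondecreasing, and $x_i(s)=e^{-sg_i}/\mu_i$. Summation by parts gives
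\[
\frac d{ds}J(x(s))=\sum_{k=1}^{d-1}(g_{k+1}-g_k)\sum_{i\le k}(x_i\partial_iJ)(x(s)).
\]
This vanishes if $g$ is constant. Otherwise it is positive for $0<s\le1$, by \eqref{partial}. The comparison follows. The bound \eqref{min} is the value of $J$ at $x=(1,\ldots,1)$, where $h_n=\binom{n+d-1}n$ and $H_n=\binom{n+2d-1}n$.
\end{proof}

The balanced value in \eqref{min} agrees with \cite{DEM}. For $d=2$ it equals $(2N+1)/(3N+3)$, which is the M/M/1/$N$ result of \cite{NW}. For $N=1$ the output is a possibly delayed renewal process, and \eqref{min} reduces to $\sum_ix_i^2/(\sum_ix_i)^2\ge1/d$. As $N\to\infty$ the minimum tends to
\[
\prod_{j=1}^{d-1}\frac{2j}{2j+1},
\]
that is, to $2/3,\ 8/15,\ 16/35,\ldots$ for $d=2,3,4,\ldots$.

\section{BRAVO for General Service Times}\label{sec:general}

We return to open lines. Customer $j$ now needs time $V_{i,j}/\mu_i$ at station $i$. The $V_{i,j}$ are independent and strictly positive, and for each $i$ they have a fixed law with mean $1$ and variance $c_i^2$. Over a long horizon $t$, the dip in variance occupies a window of rates of width $t^{-1/2}$, and we describe it on that scale. Let $G$ be a $d\times d$ Hermitian matrix with density proportional to $e^{-\tr G^2/2}$, and let $\lambda_{\min}$ denote the smallest eigenvalue.

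\begin{theorem}\label{thm:general}
Consider an open line with $c_1=\cdots=c_d=c\in(0,\infty)$. For $a\in\mathbb{R}^d$ and horizon $t$, take $\mu_i=e^{a_i/\sqrt t}$. Then
\[
\lim_{t\to\infty}\frac{\Var D_\mu(t)}{\E D_\mu(t)}=\sigma^2(a):=\Var\lambda_{\min}(cG+\diag a).
\]
If $a_{(k+1)}-a_{(k)}\le a'_{(k+1)}-a'_{(k)}$ for all $k$, with at least one strict inequality, then $\sigma^2(a)<\sigma^2(a')$. In particular, $\sigma^2$ is minimal exactly when $a_1=\cdots=a_d$.
\end{theorem}

\begin{proof}
The limit is obtained in the standard way \cite{GWh}, and for this part the $c_i$ need only be finite. Customer $n$ leaves the line at time
\begin{equation}\label{lpp}
T_n=\max_{1=j_0\le j_1\le\cdots\le j_d=n}\ \sum_{i=1}^d\ \sum_{j=j_{i-1}}^{j_i}\frac{V_{i,j}}{\mu_i}.
\end{equation}
For $n=\lceil t+x\sqrt t\,\rceil$, Donsker's theorem and the continuous mapping theorem give $(T_n-t)/\sqrt t\Rightarrow x-L_a$, where
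\begin{equation}\label{La}
L_a=\min_{0=s_0\le\cdots\le s_d=1}\sum_{i=1}^d\Big(a_i(s_i-s_{i-1})+c_i\big(B_i(s_i)-B_i(s_{i-1})\big)\Big)
\end{equation}
and the $B_i$ are independent standard Brownian motions. Since $\{D_\mu(t)\ge n\}=\{T_n\le t\}$, we get $(D_\mu(t)-t)/\sqrt t\Rightarrow L_a$.

As in \cite{AMNW,NP}, convergence of variances requires uniform integrability of $(D_\mu(t)-t)^2/t$. For the positive part, $D_\mu(t)\le A(\mu_1t)$, where $A$ is the renewal process generated by $V_{1,1},V_{1,2},\ldots$. Here $\mu_1t=t+O(\sqrt t)$. The family $(A(s)-s)^2/s$, $s\ge1$, is uniformly integrable, by the renewal central limit theorem and the asymptotics of the first two moments of $A$ \cite{Gut}.

For the negative part, let $M_i=\max_{k\le t+1}|\sum_{j\le k}(V_{i,j}-1)|$. On $\{D_\mu(t)\le t\}$, formula \eqref{lpp} gives
\[
t\min_i\mu_i<T_{D_\mu(t)+1}\min_i\mu_i\le D_\mu(t)+d+2\sum_iM_i.
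\]
So $(t-D_\mu(t))^+\le2\sum_iM_i+O(\sqrt t)$. To see that $M_i^2/t$ is uniformly integrable, split $V_{i,j}-1$ into a bounded centred part and a centred part of arbitrarily small variance. Then apply Doob's inequality in $L^4$ to the first and in $L^2$ to the second. We conclude that
\begin{equation}\label{varlim}
\Var D_\mu(t)/\E D_\mu(t)\to\Var L_a.
\end{equation}

Now let all $c_i$ equal $c$. By scaling in \eqref{La} we may assume that $c=1$. The law of $L_a$ can then be studied through exponential service times. The matrix $W$ in \eqref{wishart} is a sum of $n$ independent terms $\zeta\zeta^*$, with $\zeta$ a standard complex Gaussian vector, so $(W-nI)/\sqrt n\Rightarrow G$. Since $t\mu_i-n=(a_i-x)\sqrt t+O(1)$, we obtain $F_n(t\mu)\to\Prob(G\le\diag a-xI)$. As $G$ and $-G$ have the same law, $L_a$ is distributed as $\lambda_{\min}(G+\diag a)$. For $a=0$ this is the theorem of \cite{Bar,GTW}. The distribution function of $L_a$ is continuous and strictly increasing, because $\tr G/d$ enters as an independent Gaussian summand.

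It remains to prove the comparison. Let $\Psi$ be the increasing function such that $\Psi(L_a)$ has the law of $L_{a'}$. For every real $b$, the rates $e^{a_i/\sqrt t}$ are more balanced than the rates $e^{(a_i'+b)/\sqrt t}$. Letting $t\to\infty$ in Theorem~\ref{thm:open}(i), we find for $x<y$ that
\[
\Prob(L_{a'}+b>x)>\Prob(L_a>x)\quad\Longrightarrow\quad\Prob(L_{a'}+b>y)\ge\Prob(L_a>y).
\]
With $\eta(x)=\Psi(x)-x$, this says that $\eta(x)>-b$ implies $\eta(y)\ge-b$. So $\eta$ is nondecreasing, and
\[
\Var L_{a'}-\Var L_a=2\Cov\big(L_a,\eta(L_a)\big)+\Var\eta(L_a)\ge0,
\]
with equality only if $\eta$ is constant.

Suppose that $\eta$ is constant. Sort and translate both vectors so that $a_1=a_1'=0$. Then $0\le a_i\le a_i'$ for all $i$, and $a\ne a'$. Hence
\[
\lambda_{\min}(G)\le\lambda_{\min}(G+\diag a)<\lambda_{\min}(G+\diag a')\le G_{11}\quad\text{a.s.}
\]
The middle inequality is strict because the eigenvectors of $G+\diag a'$ a.s.\ have no zero coordinate. So the constant $\eta$ is positive. On the other hand, the two outer variables satisfy $\log\Prob(\,\cdot<-x)=-x^2/2+O(\log x)$ as $x\to\infty$. For $\lambda_{\min}(G)$, the upper bound holds because the one-point eigenvalue density is a polynomial times $e^{-x^2/2}$. Both inner variables therefore satisfy this estimate too, and their laws cannot differ by a nonzero shift. This contradiction completes the proof.
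\end{proof}

Theorem~\ref{thm:general} also covers fixed rates. Suppose that exactly $k$ stations attain the smallest rate, which we normalise to $1$. For any $K>0$ and large $t$, \eqref{lpp} shows that $D_\mu(t)$ lies between the outputs of two other lines. In the first, the faster stations are slowed to rate $e^{K/\sqrt t}$, and in the second they are removed. The uniform integrability above applies to both bounds. As $K\to\infty$, the limit eigenvalue for the first line increases to the smallest eigenvalue of a $k\times k$ principal submatrix of $cG$, which is the limit for the second. So the ratio \eqref{index} equals $c^2\sigma_k^2$, where $\sigma_k^2$ is the variance of $\lambda_{\min}(G)$ in dimension $k$. Applying the theorem with $c=1$ to $a=(0,\ldots,0,K)$, and letting $K\to\infty$ by dominated convergence, gives
\[
1=\sigma_1^2\ >\ \sigma_2^2=2\Big(1-\frac2\pi\Big)\ >\ \sigma_3^2\ >\ \cdots.
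\]
Every additional bottleneck thus strictly lowers the ratio. The case $k=d=2$ is the GI/G/1 constant of \cite{AMNW,NP} for equal coefficients of variation.

Lastly, the assumption of a common coefficient cannot be dropped, even for GI/G/1. Take $d=2$, $c_1\ne c_2$ and $a=(a_1,0)$ in \eqref{La} and \eqref{varlim}. Let $X=c_1B_1-c_2B_2$, and let $\theta$ be the a.s.\ unique time at which $X$ attains its minimum on $[0,1]$. The derivative of $\Var L_a$ in $a_1$ at $0$ is $2\Cov(L_0,\theta)$, and
\[
L_0=\Big(\min_{[0,1]}X-\tfrac12X(1)\Big)+\frac{c_1^2-c_2^2}{2(c_1^2+c_2^2)}\,X(1)+Z,
\]
with $Z$ independent of $X$. The reversal $X(s)\mapsto X(1-s)-X(1)$ preserves the law of $X$, fixes the first term and sends $\theta$ to $1-\theta$. So the first term is uncorrelated with $\theta$. Given the bridge $X(s)-sX(1)$, which is independent of $X(1)$, the time $\theta$ is a nonconstant, nonincreasing function of $X(1)$. Hence $\Cov(X(1),\theta)<0$, and the derivative has the sign of $c_2^2-c_1^2$. Making the more variable station slightly faster therefore gives a smaller variance than exact balance.

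\end{document}
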